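# Characterizing and separating all single-probe degree facets of the 2-consecutive-ones polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all facets of the 2-consecutive-ones polytope that follow from the row sums and the requirement that one given probe have at most two neighbors. Christof and Kececioglu, who introduced this polytope for physical mapping, found one class of such facets, the augmented $k$-degree inequalities, and separated it heuristically. For every hybridization matrix, we give a complete linear description of the single-probe relaxation by *weighted degree inequalities*. We prove that every nontrivial facet of this relaxation yields a facet of the 2-consecutive-ones polytope, and we identify these facets exactly. For $n$ probes and at least $\binom{n-1}{2}$ clones, the full polytope has $2^{(1/2+o(1))n^3}$ such facets up to symmetry, of which only $2^{O(\sqrt n)}$ belong to the earlier classes. The whole class can be separated in polynomial time, although separating the augmented $k$-degree inequalities alone is NP-complete. With at least $2n^{2/3}$ clones, the largest factor by which a point satisfying all the earlier inequalities can violate a new one, in a natural normalization, is $\Theta(n^{1/3})$.

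**Keywords** Physical mapping, consecutive ones property, polyhedral combinatorics, facets, separation

## 1 Introduction

A physical map of a chromosome records the order in which a set of probes occurs along it. When the probes do not overlap, and all probes and clones have equal length, a clone meets at most two probes, and these are neighbors. Correcting the observed clone-probe hybridization matrix $H$ then means deleting ones until every row has at most two, and some column order makes the ones in each row adjacent. The convex hull of the corrected matrices is the *2-consecutive-ones polytope*.

Christof and Kececioglu [4] based a branch-and-cut algorithm on this polytope. Their main theorem gives a class of facets, the *augmented $k$-degree inequalities*, which appeared to be the most important cuts in their experiments. Each of these inequalities singles out one probe. It is valid because rows have at most two ones and that probe has at most two neighbors.

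In this paper we find all facets that are valid for this reason, for an arbitrary matrix $H$, and we show how to separate them exactly. The augmented inequalities use disjoint sets of probes and the coefficients 0, 1 and 2. In the general class the sets may overlap, and the probes within a row may carry different weights.

**Related work** The closest result is Theorem 2 of [4], and we know of no later work that enlarges its class of facets. We recover it in Corollary 1, together with a size condition that its statement omits. Later polyhedral studies treat consecutive ones without the limit of two ones per row. Oswald and Reinelt [10, 11] give an integer program and facets for that setting, De Giovanni, Brentegani and Festa [5] derive further facets from asteroidal triples, and Pfetsch, Rinaldi and Ventura [12] study the variant in which zeros are changed to ones.

Several of our tools come from elsewhere. Assembling an inequality from rows that each test one feature of the column order is in the spirit of [11]. Our separation algorithm is an application of Balas's disjunctive programming [2], and our measure of strength follows Goemans [7]. The count of facets uses a rank bound of the type proved by Keevash and Sudakov [8] and by Ben-Eliezer, Hod and Lovett [3].

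**Plan of the paper** Section 2 defines degree facets, and Section 3 introduces the weighted degree inequalities. Section 4 states the main theorem, derives explicit facets from it, and gives the number of degree facets. Section 5 settles the complexity of separation. Section 6 compares the strength of the old and new inequalities, and Section 7 lists open questions. The two theorems of Section 4 are proved in the appendices.

## 2 The problem

Let $H=(h_{ij})$ be an $m\times n$ 0-1 matrix with $n\ge4$ and column set $N$. There is a variable $x_{ij}$ for each entry with $h_{ij}=1$, and we read $x_{ij}$ as 0 elsewhere. For any matrix $x$ we write $x_i(S)=\sum_{j\in S}x_{ij}$. The *trivial inequalities* are

$$0\le x_{ij}\le1,\qquad x_i(N)\le2,$$

and their positive multiples.

A *correction* is a 0-1 matrix $X\le H$ with at most two ones per row. We identify its $i$th row with a set $X_i\subseteq N$. Let $G(X)$ be the simple graph on $N$ whose edges are the sets $X_i$ of size two. The correction has the 2-consecutive-ones property exactly when $G(X)$ is a union of disjoint paths.

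**Definition 1 (Degree facets)** The *2-consecutive-ones polytope* $P(H)$ is the convex hull of the corrections $X$ for which $G(X)$ is a union of disjoint paths. For a column $c$, called the *center*, $Q_c(H)$ is the convex hull of the corrections $X$ in which $c$ has at most two neighbors in $G(X)$. A *degree facet* with center $c$ is a facet of $P(H)$ whose inequality is nontrivial and valid for $Q_c(H)$. □

Clearly $P(H)\subseteq Q_c(H)$. Both polytopes contain the origin and the unit vectors, so both are full-dimensional. When $H$ is all ones, we write $P^{(m,n)}$ for $P(H)$.

Fix $c$, and put $V=N\setminus\{c\}$ and $V_i=\{j\in V: h_{ij}=1\}$. A *pair* is a two-element subset of $V$. Let $R$ be a set of at most two columns in which row $i$ of $H$ has ones. We say that $R$ is *allowed in row $i$ under the pair $e$* if $c\notin R$ or $R\subseteq e\cup\{c\}$. The vertices of $Q_c(H)$ are exactly the matrices whose rows are all allowed under one common pair.

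We now recall the inequalities of [4] for $P^{(m,n)}$. Choose disjoint sets of rows $I_1$ and $I_2$ with $k=|I_1|+|I_2|\ge3$, and pairwise disjoint sets $D_i\subseteq V$ with $|D_i|=1$ for $i\in I_1$. Then

$$\sum_{i\in I_1}\bigl(x_{ic}+x_i(D_i)\bigr)+\sum_{i\in I_2}\bigl(2x_{ic}+x_i(D_i)\bigr)\ \le\ |I_1|+2|I_2|+2 \tag{1}$$

is a *$k$-degree inequality* if $I_2=\emptyset$, and an *augmented $k$-degree inequality* if the sets $D_i$ cover $V$. The only other inequalities in [4] are the *$k$-cycle inequalities*, $k\ge3$. Each bounds by $2k-1$ the sum of $2k$ variables that would form a cycle in $G(X)$.

## 3 The weighted degree inequalities

**Definition 2 (Weighted degree inequality)** A *weighting* is a nonzero, nonnegative matrix $w$ with $m$ rows and column set $V$, such that $w_{ij}=0$ unless $h_{ic}=h_{ij}=1$. Let $\tau_i$ be the sum of the two largest entries in row $i$ of $w$. The *score* of a pair $e$ is $\sum_i\max_{j\in e}w_{ij}$, and $\phi(w)$ is the largest score. The *weighted degree inequality* of $w$ is

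$$L_w(x):=\sum_i\Bigl(\sum_{j\in V}w_{ij}x_{ij}-\tau_i(1-x_{ic})\Bigr)\ \le\ \phi(w). \tag{2}$$

□

This inequality is valid for $Q_c(H)$. Indeed, suppose all rows of $X$ are allowed under $e$. A row without $c$ contributes at most 0 to $L_w(X)$, and a row with $c$ contributes at most $\max_{j\in e}w_{ij}$.

If row $i$ of $w$ is the incidence vector of a set $S$, its term in (2) is

$$\ell_{i,S}(x):=x_i(S)-\min\{|S|,2\}\,(1-x_{ic}).$$

The trivial inequalities imply $\ell_{i,S}(x)\le x_{ic}$. Pairwise disjoint sets $S_1,\dots,S_m\subseteq V$, possibly empty, give the valid *packing inequality*

$$\sum_i\ell_{i,S_i}(x)\le2. \tag{3}$$

The degree inequalities of [4] amount to this special case.

**Lemma 1** *Let $H$ be all ones, and let $x$ satisfy the trivial inequalities. Then $x$ satisfies all packing inequalities with center $c$ if and only if it satisfies all $k$-degree and augmented $k$-degree inequalities with center $c$.*

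**Proof** Inequality (1) is the packing inequality of the sets $D_i$, plus $2-|D_i|$ times the bound $x_{ic}\le1$ for each $i\in I_2$ with $|D_i|\le1$.

Conversely, a packing inequality with at most two nonempty sets follows from $\ell_{i,S}(x)\le1$. If it has at least three nonempty sets, all of them singletons, it is a $k$-degree inequality. Otherwise, add the uncovered columns of $V$ to a set of size at least two. This does not decrease the left-hand side, and it produces an augmented inequality. □

## 4 The degree facets of the 2-consecutive-ones polytope

Let $w$ be a weighting, and put $S_i=\{j:w_{ij}>0\}$. Row $i$ is *active* if $S_i\neq\emptyset$. A pair is *tight* if its score is $\phi(w)$.

**Definition 3 (Cells)** In an active row $i$, link two columns $j,j'\in S_i$ of equal weight if $\{j,j'\}$ is tight, or if $w_{ij}+w_{il}=\tau_i$ for some third column $l\in S_i$. The connected components are the *cells* of row $i$. If a tight pair $e$ meets $S_i$, then the columns of $e$ with largest weight in row $i$ lie in one cell, which $e$ *selects*.

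The 0-1 matrix $B(w)$ has a row for each tight pair and a column for each cell of each active row. An entry is 1 when the pair selects the cell. □

For example, a row with constant weight on a set $S_i$ of size at least three has a single cell. Our main result is the following.

**Theorem 1** *Let $H$ be any 0-1 matrix with at least four columns, and let $c$ be a column.*

(i) *The trivial inequalities and the weighted degree inequalities with center $c$ describe $Q_c(H)$ completely.*

(ii) *Every nontrivial facet-defining inequality of $Q_c(H)$ is facet-defining for $P(H)$.*

(iii) *An inequality defines a degree facet of $P(H)$ with center $c$ if and only if it is inequality (2) for a weighting $w$ such that*

- (a) *for every active row $i$, some tight pair is disjoint from $S_i$;*
- (b) *whenever $|S_i|\ge2$ and $j\in V_i\setminus S_i$, some tight pair contains $j$ and is disjoint from $S_i$;*
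- (c) *the columns of $B(w)$ are linearly independent.* □

The proof is in Appendix A. For rational $w$, all three conditions can be tested in polynomial time. We first apply them to the known classes.

**Corollary 1**

(i) *Suppose a packing inequality has at least three nonempty sets and uses only entries where $H$ has ones. It defines a facet of $P(H)$ if and only if $V_i\subseteq\bigcup_lS_l$ for every row $i$ with $|S_i|\ge2$.*

(ii) *An augmented $k$-degree inequality defines a facet of $P^{(m,n)}$ if and only if $|D_i|\ge2$ for all $i\in I_2$.*

**Proof** (i) The tight pairs are those that meet two different sets. Hence (a) holds, and (b) is the stated condition. Suppose $B(w)z=0$, and let $z(j)$ be the entry of $z$ at the cell containing $j$. Then $z(j)+z(j')=0$ whenever $j$ and $j'$ lie in different sets. Taking columns from three different sets gives $z=0$, so (c) holds.

(ii) Sufficiency follows from (i). If $|D_i|\le1$ for some $i\in I_2$, the decomposition in the proof of Lemma 1 shows that the face lies in the hyperplane $x_{ic}=1$. Since (1) is not a multiple of $x_{ic}\le1$, this face is not a facet. □

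Part (i) includes the $k$-degree inequalities. Part (ii) is Theorem 2 of [4], which is stated there without the size condition.

The next two families lie outside the classes of [4].

**Example 1** For $k\ge3$, let $V=\{1,\dots,k+1\}$ and $c=k+2$. Then

$$\sum_{i=1}^k\bigl(k\,x_{ic}+(k-1)\,x_{ii}+x_{i,k+1}\bigr)\le k^2+2k-2$$

defines a facet of $P^{(k,k+2)}$. Every pair has score $2k-2$, so (a) and (b) hold. Row $i$ has the cells $\{i\}$ and $\{k+1\}$. Let $a_i$ and $b_i$ be their entries in a null vector of $B(w)$. The equations $a_i+a_l=0$ for $i\ne l$ give $a=0$. The equations $a_i+\sum_{l\ne i}b_l=0$ then give $b=0$. For $k=3$, with the center written first, the facet is

$$\begin{pmatrix}3&2&0&0&1\\3&0&2&0&1\\3&0&0&2&1\end{pmatrix}\cdot x\ \le\ 13.$$

□

**Example 2** Let $S_1,\dots,S_m$ be the blocks of a Steiner system on $V$. That is, they are proper subsets of one size, which we assume is at least three, and every pair lies in exactly one block. Each column then lies in the same number $r$ of blocks, and

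$$\sum_{i=1}^m\bigl(2x_{ic}+x_i(S_i)\bigr)\le2m+2r-1$$

defines a facet of $P^{(m,n)}$. Every pair has score $2r-1$ and every block omits at least two columns, so (a) and (b) hold. Suppose $B(w)z=0$, and put $y_j=\sum_{i:j\in S_i}z_i$. Then $y_j+y_{j'}=z_i$ for distinct $j,j'\in S_i$, so $y_j=z_i/2$ for all $j\in S_i$. Summing over the blocks through $j$ gives $ry_j=y_j/2$. Hence $y=0$ and $z=0$. □

Call two facets of $P^{(m,n)}$ *equivalent* if they differ by permutations of the rows and columns. Up to equivalence, a $k$-degree facet is determined by $k$, and an augmented facet by a partition of the integer $n-1$. These give $2^{O(\sqrt n)}$ classes. The following count is proved in Appendix B.

**Theorem 2** *For $m\ge\binom{n-1}2$, the number of equivalence classes of degree facets of $P^{(m,n)}$ is $2^{(1/2+o(1))n^3}$ as $n\to\infty$.* □

## 5 Separation

In [4] the $k$-degree inequalities are separated exactly, and the augmented ones by local search. We show that exact separation is hard for the augmented class and easy for the full class. The hard instances come from the following construction, which we use again in Section 6.

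**Lemma 2** *Let $\Gamma$ be a simple $d$-regular graph with $d\ge3$ and independence number $\alpha$, and let $0<\varepsilon\le2/(d+1)$. Identify its vertices with distinct rows and its edges with distinct columns of $V$. For each vertex $i$, put $x_{ic}=\varepsilon$, and put $x_{ij}=(2-\varepsilon)/d$ for the edges $j$ at $i$. Let all other entries be zero.*

*Then $x$ satisfies all trivial, $k$-cycle and $k$-degree inequalities. It violates an augmented $k$-degree inequality if and only if $\varepsilon\alpha>2$.*

**Proof** Put $\beta=(2-\varepsilon)/d$. Then $\varepsilon\le\beta\le2/3$ and $2\varepsilon+2\beta\le\varepsilon+3\beta\le2$. Every nonzero row has sum 2, so the trivial inequalities hold. The cycle inequalities hold because $4k/3\le2k-1$.

A column $c'\ne c$ has at most two nonzero entries. Each term of a packing inequality with center $c'$ is at most $x_{ic'}$, so all these inequalities hold.

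Now take the center $c$. Zero rows contribute at most 0. For a vertex $i$, we have $\ell_{i,S}(x)=\varepsilon$ if $S$ contains all edges at $i$. For any other $S$ with $|S|\ge2$, the value is at most $\varepsilon-\beta\le0$. For $|S|=1$ it is at most $\varepsilon+\beta-1\le0$, so the $k$-degree inequalities hold. The stars of a set of vertices are disjoint exactly when the set is independent. Thus the largest left-hand side in (3) is $\varepsilon\alpha$, and Lemma 1 finishes the proof. □

**Theorem 3**

(i) *Given $H$ and a rational point $x$ satisfying the trivial inequalities, one can in polynomial time either verify that $x$ satisfies all weighted degree inequalities, or find a violated one that defines a facet of $P(H)$.*

(ii) *It is NP-complete to decide whether a rational point violates an augmented $k$-degree inequality. This holds even for points that have at most four nonzero entries per row and satisfy all trivial, $k$-cycle and $k$-degree inequalities.*

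**Proof** (i) We treat each center $c$ in turn, using a cut-generating linear program as in [2]. The point $x^*$ with all variables equal to $1/(2mn)$ is interior to $Q_c(H)$. Hence the facets of $Q_c(H)$ correspond to the vertices of the polar polytope

$$\Pi=\{f: f\cdot(X-x^*)\le1\text{ for all vertices }X\text{ of }Q_c(H)\}.$$

By the description of the vertices in Section 2, $f\in\Pi$ if and only if there are numbers $y_{ie}$ such that

$$y_{ie}\ge f_i(R)\quad\text{for all $R$ allowed in row $i$ under $e$},\qquad \sum_iy_{ie}\le1+f\cdot x^*\quad\text{for all pairs }e.$$

This system has polynomial size. Maximize $f\cdot(x-x^*)$ over it. If the optimum is at most 1, then $x\in Q_c(H)$, so $x$ satisfies every inequality (2) with center $c$.

Otherwise, maximize the coordinates of $f$ lexicographically among the optimal solutions. This takes at most $mn$ further linear programs. Their optimal values have polynomial size, since they are attained at vertices of $\Pi$. The result is a vertex of $\Pi$, and so a violated facet-defining inequality of $Q_c(H)$. It is nontrivial because $x$ violates it. By Theorem 1, it is a weighted degree inequality and defines a facet of $P(H)$.

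(ii) A violated inequality is a certificate, so the problem is in NP. Given a 3-regular graph and an integer $K\ge4$, it is NP-complete to decide whether $\alpha>K$ [6, Problem GT20]. Lemma 2 with $d=3$ and $\varepsilon=2/K$ gives the reduction. □

## 6 Strength of the inequalities

Let $H$ be all ones. Define $\gamma(m,n)$ as the supremum of $L_w(x)/\phi(w)$ over all weightings $w$ and all points $x$ that satisfy every trivial, $k$-cycle, $k$-degree and augmented $k$-degree inequality.

This ratio has a geometric meaning. Let $x^0$ be the matrix whose ones are exactly the entries of column $c$, so that $L_w(x^0)=0$. Let $x$ satisfy the trivial inequalities, and let $\gamma\ge1$. By Theorem 1, $x$ has ratio at most $\gamma$ for every $w$ exactly when $x^0+(x-x^0)/\gamma\in Q_c(H)$. So $\gamma(m,n)$ measures how far $Q_c(H)$ must be dilated about $x^0$ to contain the relaxation of [4]. It is not an integrality gap for the mapping objective.

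**Theorem 4** *For all $m$ and all $n\ge4$, we have $\gamma(m,n)\le19\,n^{1/3}$. If $n\ge32$ and $m\ge2n^{2/3}$, then $\gamma(m,n)\ge\frac12n^{1/3}$.*

**Proof** For the lower bound, let $q=\lfloor(2n)^{1/3}\rfloor\ge4$. Since $(2n)^{1/3}<q+1\le5q/4$, we have $q\ge n^{1/3}$. Let $\Gamma$ consist of $q$ disjoint copies of the complete graph on $q$ vertices. It has $q^2\le m$ vertices and $q^2(q-1)/2\le n-1$ edges.

Take the point $x$ of Lemma 2 with $\varepsilon=2/q$. Since $\varepsilon\alpha=2$, it satisfies all the required inequalities. Let $w$ be the vertex-edge incidence matrix of $\Gamma$, padded with zeros. Then $\phi(w)=4$ and $L_w(x)=q^2\varepsilon=2q$, so the ratio is $q/2$.

For the upper bound, scale $w$ so that $\phi(w)=1$. By Lemma 1, $x$ satisfies all packing inequalities. Write row $i$ of $w$ as a combination, with coefficients $\lambda_{iS}>0$, of the incidence vectors of its nonempty level sets $S=\{j:w_{ij}\ge\theta\}$, $\theta>0$. These sets are nested. Hence $\tau_i=\sum_S\lambda_{iS}\min\{|S|,2\}$, and

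$$L_w(x)=\sum_{i,S}\lambda_{iS}\,\ell_{i,S}(x).$$

Every column sum of $w$ is at most $\phi(w)$, so

$$\sum_{(i,S):\,j\in S}\lambda_{iS}\le1\quad\text{for all }j\in V. \tag{4}$$

In particular, $\sum_S\lambda_{iS}\le1$ in each row. Put $t=n^{1/3}$, discard the terms with $\ell_{i,S}(x)\le0$, and divide the rest into three classes.

*Terms with $|S|\le t$.* Repeatedly pick a remaining term with the largest $\ell_{i,S}(x)$, and delete all terms whose sets meet $S$. By (4), each step deletes terms with total coefficient at most $t$. The picked sets are disjoint, and therefore belong to different rows. By (3) their values sum to at most 2, so this class contributes at most $2t$.

*Terms with $|S|>t$ and $\ell_{i,S}(x)<1/t$.* Summing (4) over $j$ shows that their total coefficient is at most $n/t$. They contribute at most $n/t^2=t$.

*Terms with $|S|>t$ and $\ell_{i,S}(x)\ge1/t$.* We use random choice followed by alteration [1]. Independently, each row picks at most one of its sets in this class, choosing $S$ with probability $\lambda_{iS}/(4t)$. From every picked set, remove the columns that lie in another picked set.

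Suppose row $i$ picks $S$, and let $S'$ be what remains. By (4), each column of $S$ is removed with probability at most $1/(4t)$. Since $|S|\ge2$ and $x_i(S)\le2$, the conditional expectation satisfies

$$\mathbb E\,\ell_{i,S'}(x)\ \ge\ \mathbb E\,x_i(S')-2(1-x_{ic})\ \ge\ \ell_{i,S}(x)-\frac1{2t}\ \ge\ \tfrac12\,\ell_{i,S}(x).$$

The remaining sets are disjoint. Taking expectations in (3) gives $\sum\lambda_{iS}\ell_{i,S}(x)/(8t)\le2$, so this class contributes at most $16t$.

The three bounds add up to $19t$. □

## 7 Conclusion

We have characterized all facets of the 2-consecutive-ones polytope that arise from the row sums and the degree bound at a single probe. The class contains the nontrivial facets established in [4], and it can be separated exactly in polynomial time for any hybridization matrix.

**Further research** Theorem 1 does not cover facets whose validity needs the absence of cycles, or the degree bounds at several probes at once. It would be interesting to know whether part (ii) has an analogue for two centers. We have not implemented the separation algorithm, and its effect on real mapping data remains to be measured.

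## A Characterization of the degree facets

We begin by listing the vertices of $Q_c(H)$ that satisfy (2) with equality. Among the sets allowed in row $i$ under a pair $e$, the largest contribution to $L_w$ is $\max_{j\in e}w_{ij}$. Let $O_i(e)$ be the family of allowed sets that attain it. Definition 2 gives three cases.

- If $i$ is not active, $O_i(e)$ contains every allowed set.
- If $e$ meets $S_i$, then $O_i(e)$ consists of the sets $\{c,j\}$, where $j$ is a column of $e$ with largest weight in row $i$.
- If $i$ is active and $e\cap S_i=\emptyset$, then $O_i(e)$ consists of $\{c\}$, the sets $\{c,j\}$ with $j\in e\cap V_i$, and the *heavy* sets. A set $R\subseteq V_i$ is heavy if $|R|\le2$ and $w_i(R)=\tau_i$.

Thus (2) defines a nonempty face $F_w$ of $Q_c(H)$, whose vertex set is

$$\bigcup_{e\text{ tight}}\ O_1(e)\times\dots\times O_m(e). \tag{5}$$

**Lemma 3** *Every nontrivial facet-defining inequality $f\cdot x\le f_0$ of $Q_c(H)$ is a weighted degree inequality.*

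**Proof** Call the vertices on the facet *roots*. Since the facet is nontrivial, each trivial inequality is strict at some root. In particular, each variable equals 1 at some root. Deleting a one preserves feasibility, so $f\ge0$. Put $f_{ij}=0$ where $h_{ij}=0$.

Fix a row $i$, and let $\tau$ be the sum of the two largest entries $f_{ij}$ with $j\in V$. In any vertex we may replace row $i$ by a subset of $V_i$ of size at most two, or by $\{c\}$ if $h_{ic}=1$. Hence every root $X$ satisfies

$$f_i(X_i)\ge\max\{\tau,f_{ic}\}. \tag{6}$$

Some root has $c\notin X_i$, and so $f_i(X_i)\le\tau$. Thus $f_{ic}\le\tau$.

Suppose $f_{ic}<\tau$. Some root has $|X_i|\le1$. By (6), its row is $\{j\}$ for some $j\in V$ with $f_{ij}\ge\tau$. It follows that $f_{il}=0$ for all $l\in V\setminus\{j\}$. Some other root $X'$ has $j\notin X'_i$, and then $f_i(X'_i)\le f_{ic}<\tau$. This contradicts (6).

So $f_{ic}=\tau$ in every row. In particular, $f$ vanishes in the rows with $h_{ic}=0$. The restriction $w$ of $f$ to $V$ is therefore a weighting, and $f\cdot x=L_w(x)+\sum_i\tau_i$. Since the maximum of $L_w$ on $Q_c(H)$ is $\phi(w)$, the inequality is (2). □

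The next lemma shows that imposing acyclicity and the other degree bounds does not lower the dimension of $F_w$.

**Lemma 4** *For every weighting $w$, the sets $F_w$ and $F_w\cap P(H)$ have the same affine hull.*

**Proof** Fix a tight pair $e=\{j,j'\}$. Choose $X^e\in\prod_iO_i(e)$ so that every active row contains $c$ and every other row is empty.

The affine hull of a product is spanned by any one of its points together with the points that differ from it in a single factor. In a row that is not active, the empty set and the singletons already span the whole space of that row. Hence the affine hull of $\prod_iO_i(e)$ is spanned by $X^e$ and by matrices that differ from it in one row, where that row is active or becomes a singleton.

Let $X$ be one of these matrices. All edges of $G(X)$ at $c$ belong to the path $j,c,j'$. There is at most one other edge $R$. If it exists, it is a heavy set of an active row $i$ with $e\cap S_i=\emptyset$. A heavy set meets $S_i$, so $R\ne e$. Adding an edge within $V$ other than $e$ to the path $j,c,j'$ gives a union of disjoint paths. Therefore $X\in P(H)$. By (5), the lemma follows. □

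**Lemma 5** *The face $F_w$ is a nontrivial facet of $Q_c(H)$ if and only if $w$ satisfies (a), (b) and (c).*

**Proof** If (a) fails in row $i$, then $x_{ic}=1$ on $F_w$. If (b) fails at $(i,j)$, then $x_{ij}=0$ on $F_w$, because all heavy sets lie in $S_i$ when $|S_i|\ge2$. Inequality (2) has at least two nonzero coefficients, so in either case $F_w$ is not a facet.

Now assume (a) and (b). Tight pairs have positive score, so (a) implies that at least two rows are active. Thus (2) is nontrivial. The codimension of $F_w$ is the dimension of the space of affine equations that hold on it. Any affine equation can be written uniquely as

$$\sum_i\Bigl(\sum_{j\in V_i}z_{ij}x_{ij}-t_i(1-x_{ic})\Bigr)=z_0,$$

with $t_i=0$ when $h_{ic}=0$. By (5), it holds on $F_w$ if and only if, for each tight pair $e$, the $i$th term is constant on $O_i(e)$ for all $i$, and these constants sum to $z_0$.

In a row that is not active, constancy means that all coefficients vanish. In an active row, it forces $z_{ij}=0$ for every $j\in V_i\setminus S_i$. To see this when $S_i=\{l\}$, compare the heavy sets $\{l\}$ and $\{l,j\}$ under a pair given by (a). When $|S_i|\ge2$, compare $\{c\}$ and $\{c,j\}$ under a pair given by (b).

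Given these zeros and (a), constancy in an active row is equivalent to the following two conditions.

1. $z_{ij}=z_{ij'}$ for every tight pair $\{j,j'\}$ with $w_{ij}=w_{ij'}>0$.
2. $z_i(R)=t_i$ for every heavy set $R$.

These conditions give equal coefficients to linked columns, so $z_i$ is constant on cells. Conversely, suppose $z_i$ vanishes outside $S_i$ and is constant on cells. Condition 1 is then immediate.

We check that all heavy sets have the same value $z_i(R)$, so that condition 2 only determines $t_i$. This is clear if $|S_i|=1$. Otherwise the heavy sets are pairs in $S_i$. If two of them share a column, their other columns are linked, so the values agree. If two of them are disjoint, all four columns have the largest weight in the row, and a third heavy pair meets both.

For such $z$, the $i$th term on $O_i(e)$ equals the coefficient of the cell that $e$ selects in row $i$, or 0 if there is none. The equations on $F_w$ therefore correspond bijectively to the solutions $(z,z_0)$ of

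$$B(w)z=z_0\mathbf 1,$$

where $z$ is now indexed by cells. The weights themselves give a solution with $z_0=\phi(w)>0$. Hence the codimension of $F_w$ is $1+\dim\ker B(w)$, which equals 1 exactly when (c) holds. □

**Proof of Theorem 1** Part (i) follows from Lemma 3 and the validity of (2). Part (ii) follows from Lemmas 3 and 4.

Since $P(H)\subseteq Q_c(H)$ and both are full-dimensional, an inequality that defines a facet of $P(H)$ and is valid for $Q_c(H)$ also defines a facet of $Q_c(H)$. Together with (ii), this shows that the degree facets with center $c$ have the same inequalities as the nontrivial facets of $Q_c(H)$. Lemmas 3 and 5 now give (iii). □

## B The number of degree facets

Logarithms are to base 2. Let $U=\{1,\dots,u\}$. For $A\subseteq U$, let $\chi_A$ be the 0-1 vector that records which two-element subsets of $U$ lie in $A$. The following lemma is a weak form of the rank bounds in [3, 8]. We include a proof by the known method of standard monomials (see [9]).

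**Lemma 6** *If the vectors $\chi_A$ for $A$ in a family $\mathcal A$ span a space of dimension at most $r$, then $|\mathcal A|\le(u+1)2^{\sqrt{2r}}$.*

**Proof** For $T\subseteq U$, let $a_T$ be the function on $\mathcal A$ that is 1 at the supersets of $T$ and 0 elsewhere. These functions span all real functions on $\mathcal A$, since those with $T\in\mathcal A$ form a triangular system. Also $a_Ta_{T'}=a_{T\cup T'}$.

Order the sets $T$ by $\sum_{j\in T}2^j$. Form a graph on $U$ whose edges are the two-element sets $e$ for which $a_e$ is not a combination of functions $a_{e'}$ of earlier two-element sets. It has at most $r$ edges.

If $T$ contains a nonedge $e$, then $a_T=a_{T\setminus e}\,a_e$ is a combination of functions $a_{(T\setminus e)\cup e'}$, and each of these sets precedes $T$. By induction, the functions of the cliques span all functions on $\mathcal A$. So $|\mathcal A|$ is at most the number of cliques.

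Every nonempty subgraph has a vertex of degree at most $\sqrt{2r}$. Deleting such vertices one at a time shows that there are at most $1+u2^{\sqrt{2r}}$ cliques. □

**Proof of Theorem 2** Put $\nu=\binom{n-1}2$. By (c), a degree facet has at most $\nu$ cells, and hence at most $\nu$ active rows.

*Upper bound.* Up to equivalence, we may fix the center and place the active rows among the first $\nu$. Scale so that $\phi(w)=1$. Record the set of tight pairs, and list the cells with their row numbers in order of nonincreasing weight.

These data determine $B(w)$, since in each row a tight pair selects the first listed cell that it meets. By (c), the weights are then the unique solution of $B(w)z=\mathbf 1$. The number of classes is therefore at most

$$2^\nu(\nu2^{n-1}+1)^\nu=2^{n^3/2+O(n^2\log n)}.$$

*Lower bound.* We construct many set systems in which most pairs are covered equally often and the vectors $\chi_A$ are nearly independent. A small set of extra columns then removes the remaining dependencies.

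Fix an integer $g\ge16$, and let $n$ be large. Implied constants may depend on $g$. Split $V$ into a set $W$ of $\lceil3n/\sqrt g\rceil$ columns and a set $U$ of the other $u$ columns. Divide $U$ into $g$ groups whose sizes differ by at most one. A pair in $U$ is a *cross pair* if it meets two groups. At most $u^2/(2g)$ pairs in $U$ are not cross pairs. Put

$$s=\lfloor u^2/2^{g+1}\rfloor,\qquad b=2^gs=u^2/2-O(1),\qquad \mu=b/4.$$

*Step 1: many balanced sequences.* Call $A\subseteq U$ *split* if it contains some, but not all, columns of each of the first two groups. At least $2^{u-2}$ sets are split. Call a sequence $(A_1,\dots,A_b)$ of split sets *balanced* if every cross pair lies in exactly $\mu$ of its members.

The *profile* of an $s$-tuple of sets records how many members contain each column and each pair in $U$. There are at most $(s+1)^{u^2}$ profiles. So some collection $\mathcal T$ of at least $2^{(u-2)s}(s+1)^{-u^2}$ tuples of split sets has a common profile.

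For each of the $2^g$ unions $Z$ of groups, choose any tuple from $\mathcal T$ and replace each member $A$ by the symmetric difference $A\triangle Z$. Concatenate the results in a fixed order. The $b$ sets obtained are split.

Consider a cross pair. The profile determines how many members of a tuple meet it in each of the four possible ways. Each of these ways becomes containment for exactly $2^{g-2}$ choices of $Z$. The pair therefore lies in $2^{g-2}s=\mu$ sets. Thus the number of balanced sequences is at least

$$|\mathcal T|^{2^g}\ge2^{ub-O(u^2\log u)}.$$

*Step 2: most of them have high rank.* Put $\Delta=\lceil u^2/g\rceil$ and $r=b-\Delta$, so that $\sqrt{2r}\le u-u/g$. A sequence of $b$ sets whose vectors $\chi_{A_i}$ have rank at most $r$ can be specified by $r$ positions that span, the sets in those positions, and $\Delta$ further sets whose vectors lie in that span. By Lemma 6, the number of such sequences is at most

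$$2^b\,2^{ur}\bigl((u+1)2^{u-u/g}\bigr)^\Delta\le2^{ub-u^3/g^2+O(u^2\log u)}.$$

For large $n$, at least half of the balanced sequences therefore have rank greater than $r$. Fix one of them.

Let $Y$ be the space of vectors $z\in\mathbb R^b$ for which $\sum_{i:e\subseteq A_i}z_i$ has the same value for all cross pairs $e$. It contains $\mathbf 1$. Restricting the vectors $\chi_{A_i}$ to the cross pairs lowers their rank by at most $u^2/(2g)$, so

$$\dim Y\le\Delta+\frac{u^2}{2g}\le\binom{|W|}2.$$

Choose a set $J$ of $\dim Y$ coordinates whose values determine a vector of $Y$. Assign distinct pairs $e_i\subseteq W$ to the indices $i\in J$.

*Step 3: the weighting.* We form a list of sets $A\subseteq V$ with positive weights $\lambda_A$, treating repeated sets as separate entries. The *load* of a pair is the total weight of the listed sets that contain it.

1. For $i=1,\dots,b$, list $A_i\cup e_i$ if $i\in J$, and $A_i$ otherwise, with weight 1.
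2. List $W$ with weight $\mu-1$.
3. For each pair whose load is still below $\mu$, list the pair itself, with the weight that raises its load to $\mu$. Call these sets *fillers*.

Every pair now has load at least $\mu$. Equality holds for the cross pairs, the pairs in $W$, and the fillers. No cross pair and no pair $e_i$ is a filler.

Give each listed set $A$, in order, a row of $w$ that is 0 on $A$ and $\lambda_A$ on $V\setminus A$. For the moment we use as many rows as needed. Each row has at least three positive entries, and so has a single cell. The score of a pair is $\sum_A\lambda_A$ minus its load. Hence the tight pairs are those of load $\mu$.

Every listed set is nonempty, and each of its columns lies in a tight pair inside it. For a column of $A_i$, this holds because $A_i$ meets two groups. For the other columns, use $e_i$, a pair in $W$, or the filler itself. This proves (a) and (b).

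To prove (c), suppose $B(w)z=0$. With the entries of $z$ in place of the weights $\lambda$, every tight pair then has the same load $\sigma=\sum_Az_A$. The cross pairs give $(z_1,\dots,z_b)\in Y$. The pairs $e_i$ give $z_i+z_W=\sigma$, so the entries $z_i$ with $i\in J$ have a common value $\theta$. Since $\theta\mathbf 1\in Y$, the choice of $J$ gives $z_1=\dots=z_b=\theta$.

A cross pair now gives $\sigma=\theta\mu$, and a pair $e_i$ gives $z_W=\theta(\mu-1)$. Each filler $e$ then gives $z_e=\theta\lambda_e$. Thus $z=\theta\lambda$, and $0=B(w)z=\theta\phi(w)\mathbf 1$ forces $z=0$. This proves (c). It also shows that the list has at most $\nu\le m$ entries. By Theorem 1, $w$ defines a degree facet of $P^{(m,n)}$.

*Step 4: counting.* The zero coefficients in the first $b$ rows determine $(A_1,\dots,A_b)$, so different sequences give different facets. All active rows are among the first $\nu$, so an equivalence class contains at most $\nu!\,n!=2^{O(n^2\log n)}$ of these facets. The logarithm of the number of classes is therefore at least

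$$ub-O(n^2\log n)=\tfrac12\bigl(1-3/\sqrt g\bigr)^3n^3-O(n^2\log n).$$

Since $g$ can be taken arbitrarily large, the theorem follows. □
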